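# The price of hierarchy in generalized minimum cost \(k\)-clustering

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider clustering under a cost function that is monotone, vanishes on singletons, and is subadditive on intersecting sets. We ask how much is lost if the solutions for the different numbers of clusters must be nested. For the problem of minimizing the maximum cost of a cluster, we show that the worst-case loss on \(n\) elements is a factor of \(\Theta((n/\log n)^{1/3})\). If only the solutions with at most \(K\) clusters are evaluated, the loss is \(\Theta(\min\{K,n/\log n\}^{1/3})\). The lower bound already holds when the cost of a set of points is the sum of the side lengths of its bounding box, whereas for the diameter the loss is known to be constant. We also compute, in polynomial time, a hierarchy that loses a factor of \(O(\sqrt n)\). By a known oracle lower bound, this is best possible for polynomial-time algorithms up to a factor of \(O(\sqrt{\log n})\). For the problem of minimizing the total cost of the clusters, the worst-case loss is exactly 4.

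**Keywords:** hierarchical clustering, oracle cost functions, diversities, approximation algorithms.

## 1 Introduction

Let \(E\) be a set of \(n\ge2\) elements, and let \(c\) assign a cost to each nonempty subset of \(E\). Following Levin [8], we require three properties:

1. Every singleton has cost zero.
2. If \(S'\subseteq S\), then \(c(S')\le c(S)\).
3. If \(S\cap S'\ne\emptyset\), then \(c(S\cup S')\le c(S)+c(S')\).

For a partition \(P\), write \(c_{\max}(P)\) for the largest cost of a block and \(c_{\rm sum}(P)\) for the total cost of the blocks. A *hierarchy* is a sequence \(P_1,\dots,P_n\) of partitions of \(E\) in which \(P_k\) has at most \(k\) blocks and \(P_{k+1}\) refines \(P_k\).

In the HIERARCHICAL MIN-MAX problem, \(OPT_k\) denotes the minimum of \(c_{\max}\) over all partitions with at most \(k\) blocks. A hierarchy has *ratio \(\alpha\) at level \(k\)* if \(c_{\max}(P_k)\le\alpha\cdot OPT_k\), and we seek a small ratio at all levels at once. The HIERARCHICAL MIN-SUM problem is defined in the same way with \(c_{\rm sum}\). The *price of hierarchy* is the best ratio that can be guaranteed on every instance, with no limit on running time. When we do discuss running time, \(c\) is accessed through a value oracle.

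Levin [8] introduced Properties 1–3 to extend clustering by diameter to other costs, such as the length of a vehicle's tour. He studied approximation algorithms for a single given \(k\), with a guarantee linear in \(k\) for the min-max objective. Essentially the same axioms define the *diversities* of Bryant and Tupper [2]. Clustering by diameter has a further useful feature: a single hierarchy is nearly optimal for every \(k\). We ask how much of this feature follows from the three properties. To our knowledge, the question has not been considered before.

In the DIAMETER special case, \(E\) is a metric space and \(c(S)\) is the largest distance within \(S\). For the min-max objective, Charikar et al. [4] and Dasgupta and Long [6] gave polynomial-time algorithms with ratio 8. Arutyunova and Röglin [1], whose work is the closest to ours, showed that the price of hierarchy is exactly \(3+2\sqrt2\). Lin et al. [9] gave a general framework that yields a constant ratio for every objective with a *nesting property*. This property says that any solution can be coarsened to the size of any other solution, at a cost linear in the costs of the two. Our lower bound shows that the general min-max objective has no such property, so the upper bound needs a different argument.

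In the BOX special case, the elements are points \(x\in\mathbb R^D\), possibly repeated, and
\[
c(S)=\sum_{i=1}^D\Big(\max_{x\in S}x_i-\min_{x\in S}x_i\Big).
\]
This is the \(\ell_1\) diversity of [3]. Each summand satisfies Properties 1–3, and hence so does \(c\). We show that, up to a constant factor, this special case has the largest price of hierarchy among all cost functions with the three properties.

**Paper outline.** Section 2 treats the min-max objective and contains the main result. We first construct a hierarchy with ratio \(O(\min\{K,n/\log n\}^{1/3})\) at levels \(1,\dots,K\). We then give a polynomial-time algorithm with ratio \(48\sqrt n\). At the end of the section we prove that the first bound is tight for all \(K\) and \(n\), and that no guarantee at level \(k\) that is independent of \(n\) can be \(o(k)\). In Section 3 we show, for contrast, that the price of hierarchy for the min-sum objective is 4. That section is a short application of ideas from [5, 9]. Section 4 lists two open questions.

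## 2 The hierarchical min-max problem

We begin with notation and two lemmas that are used by both algorithms of this section. Repeated application of Property 3 gives
\[
c(S_1\cup\dots\cup S_m)\le\sum_{i=1}^m c(S_i)\quad\text{if the intersection graph of }S_1,\dots,S_m\text{ is connected.}\tag{1}
\]

We call \(c(\{u,v\})\) the *distance* between \(u\) and \(v\). An *\(r\)-component* is a connected component of the graph on \(E\) that joins the pairs at distance at most \(r\). For \(C\subseteq E\), let \(N_C(r)\) be the least number of blocks in a partition of \(C\) into sets of cost at most \(r\). This number is nonincreasing in \(r\). By Property 2, a set of cost at most \(r\) lies within one \(r\)-component. Hence, if \(C\) is the union of the \(R\)-components \(C_1,\dots,C_m\), then
\[
N_C(r)=\sum_i N_{C_i}(r)\qquad\text{for all } r\le R.\tag{2}
\]

The next two lemmas adapt the tour-splitting technique of Frederickson, Hecht and Kim [7].

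**Lemma 1** *Let \(C\) be an \(R\)-component, and let \(Q\) be a partition of \(C\) into \(N\) blocks of cost at most \(R\). Then \(c(C)\le(2N-1)R\). Moreover, there is a map \(\pi:C\to\{0,\dots,2N-2\}\) such that \(c(\pi^{-1}(I))\le2R|I|\) for every interval \(I\) of integers with nonempty preimage.*

**Proof.** Join two blocks of \(Q\) if some pair at distance at most \(R\) has one element in each. The resulting graph is connected. Fix a spanning tree, together with one such pair for each of its edges. Applying (1) to the \(N\) blocks and the \(N-1\) pairs gives the first claim.

Let \(Q_0,\dots,Q_{2N-2}\) be a walk around the tree, and let \(\pi(v)\) be the first index \(i\) with \(v\in Q_i\). The set \(\pi^{-1}(I)\) is covered by a connected family of at most \(|I|\) blocks and \(|I|-1\) pairs, so (1) gives the second claim. ■

**Lemma 2** *In the setting of Lemma 1, let \(F\) be a family of disjoint nonempty subsets of \(C\) with total cost \(M\). For every \(\beta>0\), the members of \(F\) can be merged into a partition \(F[\beta]\) of their union so that:*

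*(a) \(F[\beta]\) refines \(F[2\beta]\).*

*(b) \(|F[\beta]|\le1+\lfloor(4R(N-1)+M)/\beta\rfloor\).*

*(c) Each block \(B\) contains a member \(S_B\) of \(F\) such that \(c(B)\le\beta+2R+c(S_B)\).*

*(d) \(c_{\rm sum}(F[\beta])\le4RN+M+2R\,|F[\beta]|\).*

**Proof.** Choose an element \(v_i\) in each member \(S_i\), and number the members so that \(\pi(v_1)\le\pi(v_2)\le\cdots\). Put
\[
x_i=2R\,\pi(v_i)+\sum_{j<i}c(S_j).
\]
These numbers are nondecreasing and lie in \([0,4R(N-1)+M]\). Merge the members that have the same value of \(\lfloor x_i/\beta\rfloor\). Claims (a) and (b) follow.

Each block has the form \(B=S_a\cup\dots\cup S_b\). The set \(\{v_a,\dots,v_b\}\) meets each of \(S_a,\dots,S_b\), so (1) and Lemma 1 give
\[
c(B)\le2R\big(\pi(v_b)-\pi(v_a)+1\big)+\sum_{i=a}^bc(S_i)=x_b-x_a+2R+c(S_b).
\]
The last expression gives (c). Summing the middle expression over the blocks gives (d). ■

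### 2.1 Unrestricted running time

We first explain informally where the bound comes from. Suppose that there is a fine partition with \(m\) blocks of cost 1 and a coarse partition with \(k\) blocks of cost \(b\). There are three natural ways to reconcile them:

- Use the coarse partition at both levels, and lose a factor of \(b\).
- Merge the fine blocks by Lemma 2, and lose about \(m/(kb)\).
- Merge the fine blocks into whole \(b\)-components, and lose about \(k\).

The product of the three losses is \(m\), so one of them is \(O(m^{1/3})\). The logarithm is gained from a fourth option. Blocks with much fewer than \(\log k\) elements can meet the tour of Lemma 1 in only a few essentially different patterns, and blocks with a common pattern are cheap to merge. The difficulty is to make these choices at all levels, and in all components, without letting the losses accumulate.

Fix parameters \(r_0>0\), \(t\ge1\) and \(\rho\ge4t^3e^{2t}\). The numbers \(r_0,2r_0,4r_0,\dots\) are called *scales*. We give each union \(C\) of \(r_0\)-components a weight \(W(C)\), in one of two ways:

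- Setting I: \(W(C)=|C|/t\).
- Setting II: \(t=1\) and \(W(C)=N_C(r_0)\).

In both settings \(W\) is additive, and we assume that \(W(E)\le\rho^3\).

**Algorithm 3**

The input is a scale \(R\) and a nonempty union \(C\) of \(R\)-components. The output is a partition \(H_r\) of \(C\) for each scale \(r\le R\).

1. If \(C\) has several \(R\)-components, run the algorithm on each of them and return the unions of their partitions. Otherwise put \(N=N_C(R)\) and \(W=W(C)\). Fix a partition of \(C\) into \(N\) blocks of cost at most \(R\), and a map \(\pi\), for use in Lemmas 1 and 2.

2. If \(N\le\min\{\rho,W\}\), set \(H_R=\{C\}\). Obtain the smaller scales, if any, by a recursive call on \((R/2,C)\), and return.

3. For each scale \(r\le R\), put \(u_r=\rho\sqrt{N_C(r)/W}\). Call \(r\) *safe* if \(r\cdot\min\{u_r,\rho\}\le R/2\).

   (a) If there is a safe scale, let \(q\) be the largest one. Obtain \(H_r\) for \(r\le q\) by a recursive call on \((q,C)\). Put \(A=H_q\), and call the scales in \((q,R]\) *new*.

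   (b) Otherwise, let \(A\) be the partition of \(C\) into singletons, and call all scales \(r\le R\) *new*.

   The blocks of \(A\) are called *atoms*.

4. If \(N>W\), set \(H_r=A[5R]\) for every new scale \(r\), and return.

5. Now \(\rho<N\le W\). Call an atom *small* if it has at most \(t/u_R\) elements.

   (a) For each positive integer \(s\le t/u_R\), divide \(\{0,\dots,2N-2\}\) into \(g_s=\lceil t^3/s^2\rceil\) intervals, possibly empty, each containing at most \(\lceil2N/g_s\rceil\) integers. Put two small atoms in the same *class* if they have the same size \(s\) and their images under \(\pi\) meet the same intervals of this division. The atoms that are not small, if any, form one more class.

   (b) For each new scale \(r\), form \(H_r\) as follows. Each class of small atoms of size \(s\le t/u_r\) is *merged* into a single block. Every other class \(F\) is *cut*, that is, it contributes the blocks of \(F[48\rho r]\).

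The analysis uses a potential in which blocks with few elements are discounted:
\[
\Phi(P)=\sum_{S\in P}c(S)\cdot\min\{1,|S|/t\}.
\]

**Lemma 4** *Algorithm 3 terminates, \(H_r\) refines \(H_{2r}\) for every scale \(r<R\), and:*

*(i) \(|H_r|\le N_C(r)\) for every scale \(r\le R\).*

*(ii) \(c_{\max}(H_r)\le104\rho r\) for every scale \(r\le R\).*

*(iii) \(\Phi(H_R)\le14R\sqrt{W(C)\cdot\min\{N_C(R),W(C)\}}\).*

**Proof.** We use induction on \(R\). For a given \(R\) it suffices to treat a single \(R\)-component. Indeed, nestedness and (ii) pass to unions, and (i) does so by (2). For (iii), the Cauchy–Schwarz inequality gives
\[
\sum_i\sqrt{W_i\min\{N_i,W_i\}}\le\sqrt{\Big(\sum_iW_i\Big)\min\Big\{\sum_iN_i,\sum_iW_i\Big\}}.
\]

If the algorithm returns in Step 2, then Lemma 1 gives \(c(C)\le2RN\). This is at most \(2\rho R\) and at most \(2R\sqrt{WN}\), so all the claims follow from the induction hypothesis.

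Assume now that Step 3 is reached. Then \(N>W\) or \(N>\rho\). Since \(W\le\rho^3\), in both cases
\[
u_r\ge u_R>1\qquad\text{for all scales } r\le R.
\]
In particular, \(R\) is not safe, and the induction hypothesis applies to the recursive call. It remains to consider the new scales. They are not safe, so
\[
R<2ru_r\quad\text{and}\quad R<2\rho r\qquad\text{for every new scale } r.\tag{3}
\]
We also have
\[
\Phi(A)\le7RW/\rho,\qquad\text{and}\qquad c_{\max}(A)\le52\rho r\ \text{ for every new scale } r.\tag{4}
\]
For the singleton partition this is immediate. For \(A=H_q\), claim (iii) gives \(\Phi(A)\le14qW\min\{u_q,\rho\}/\rho\), which is at most \(7RW/\rho\) because \(q\) is safe. The second bound follows from (ii) and \(q\le r/2\).

*The case of Step 4.* In Setting II we have \(N\le N_C(r_0)=W\), so this case occurs only in Setting I. The total cost \(M\) of the atoms satisfies
\[
M\le t\,\Phi(A)\le7tRW/\rho\le RW<RN.
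\]
By Lemma 2(b), \(A[5R]\) has at most \(N\le N_C(r)\) blocks. By Lemma 2(c), (3) and (4), each block costs at most \(7R+52\rho r\le66\rho r\). Lemma 2(c) also gives
\[
\Phi(H_R)\le\sum_{B\in H_R}\Big(7R\,\frac{|B|}{t}+c(S_B)\Big)\le7RW+M\le8RW.
\]
Since \(A\) refines \(A[5R]\), all the claims hold.

*The case of Step 5.* Every new partition consists of unions of atoms. Since \(u_r\) is nonincreasing in \(r\), a class that is merged at one scale is merged at all larger scales. Together with Lemma 2(a), this proves nestedness.

Let \(T\) be the number of classes of small atoms. A small atom has size \(s<t\), so \(s\le g_s\le2t^3/s^2\). Its image meets at most \(s\) intervals. The number of classes with atoms of size \(s\) is therefore at most
\[
\sum_{j\le s}\binom{g_s}{j}\le\Big(\frac{eg_s}{s}\Big)^s\le\big(2e(t/s)^3\big)^s\le e^{2t}.
\]
The last step uses \(2ex^3\le e^{2x}\) for \(x>0\), which holds because the minimum of \(e^{2x}/x^3\) is \(8e^3/27>2e\). Hence \(T\le te^{2t}\le\rho/(4t^2)\). If \(T>0\), then \(u_R\le t\), which means that \(N\le t^2W/\rho^2\). Thus, whether or not \(T\) is zero,
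\[
T+1\le\rho/2\qquad\text{and}\qquad TN\le\frac{W}{4\rho}.\tag{5}
\]

Fix a new scale \(r\), and let \(M_r\) be the total cost of the atoms in the classes that are cut at scale \(r\). Each such atom \(S\) has more than \(t/u_r\) elements, so \(\min\{1,|S|/t\}\ge1/u_r\). By (4),
\[
M_r\le u_r\Phi(A)\le7RWu_r/\rho.\tag{6}
\]

We first prove (i). By Lemma 2(b),
\[
|H_r|\le T+1+\frac{4RN+(4RNT+M_r)}{48\rho r}.
\]
By (5) and \(\rho<N\), we have \(T+1\le N_C(r)/2\). By (3), we have \(4RN\le8\rho rN_C(r)\). By (5), (6) and (3),
\[
4RNT+M_r\le\frac{8RWu_r}{\rho}\le\frac{16rWu_r^2}{\rho}=16\rho rN_C(r).
\]
Therefore \(|H_r|\le(\frac12+\frac{8+16}{48})N_C(r)=N_C(r)\).

We next prove (ii). By Lemma 2(c), (3) and (4), a block of a cut class costs at most \(48\rho r+2R+52\rho r\le104\rho r\).

Consider a merged class with atoms of size \(s\le t/u_r\), and fix one of its atoms \(S\). The whole class is covered by the sets \(\pi^{-1}(I)\), where \(I\) ranges over the at most \(s\) intervals met by \(\pi(S)\). Each of these sets meets \(S\). By (1) and Lemma 1, the merged block costs at most
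\[
c(S)+2Rs\Big(\frac{2N}{g_s}+1\Big)\le52\rho r+\frac{4RN}{u_r^3}+\frac{2Rt}{u_r}.
\]
Here \(N\le N_C(r)=Wu_r^2/\rho^2\le\rho u_r^2\), and \(R/u_r<2r\) by (3). The cost is thus at most \(52\rho r+8\rho r+4tr\le61\rho r\).

It remains to prove (iii). At scale \(R\), all \(T\) classes of small atoms are merged, and each costs at most \(c(C)\le2RN\). The remaining class yields at most \(N\) blocks, by (i). Lemma 2(d), (5) and (6) now give
\[
\Phi(H_R)\le c_{\rm sum}(H_R)\le2RNT+6RN+M_R\le\frac{RW}{2\rho}+6RN+\frac{7RWu_R}{\rho}.
\]
Since \(W/\rho\le Wu_R/\rho=\sqrt{WN}\) and \(N\le\sqrt{WN}\), the right-hand side is at most \(14R\sqrt{WN}\). ■

**Theorem 5** *For every instance and every \(1\le K\le n\), there is a hierarchy with min-max ratio \(O(\min\{K,n/\log n\}^{1/3})\) at all levels \(1,\dots,K\).*

**Proof.** We use two choices of parameters. Given \(\rho\), call \(r_0>0\) *tiny* if \(104\rho r_0\) is smaller than every positive value of \(c\).

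For the bound \(O(K^{1/3})\), use Setting II with \(\rho=\max\{30,K^{1/3}\}\ge4e^2\). Let \(r_0=OPT_K\) if this value is positive, and let \(r_0\) be tiny otherwise. Then \(W(E)=N_E(r_0)\le K\le\rho^3\).

For the bound \(O((n/\log n)^{1/3})\), use Setting I with \(t=(\ln n)/10\), \(\rho=(n/t)^{1/3}\) and a tiny \(r_0\). Then \(W(E)=\rho^3\). The conditions \(t\ge1\) and \(\rho\ge4t^3e^{2t}=4t^3n^{1/5}\) hold once \(n\) exceeds an absolute constant. Smaller values of \(n\) are covered by the first bound.

In either case, run Algorithm 3 on \(E\) with a scale \(R\ge c(E)\). Let \(P_k=H_r\), where \(r\) is the smallest scale with \(r\ge OPT_k\). These partitions are nested, and \(|P_k|\le N_E(r)\le k\).

Let \(k\le K\). If \(OPT_k>0\), then \(OPT_k\ge r_0\), so \(r<2\,OPT_k\) and \(c_{\max}(P_k)\le208\rho\cdot OPT_k\). If \(OPT_k=0\), then \(r=r_0\) is tiny, and Lemma 4(ii) forces \(c_{\max}(P_k)=0\). ■

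### 2.2 Polynomial running time

Algorithm 3 needs optimal partitions. The next algorithm avoids them by applying Lemmas 1 and 2 to an \(r\)-component \(C\) with \(R=r\) and with the partition \(Q\) into singletons, so that \(N=|C|\). We assume that some distance is positive, since otherwise \(c\) vanishes by (1).

**Algorithm 6**

1. Let \(r_0\) be half the smallest positive distance, and let \(H_{r_0}\) consist of the \(r_0\)-components.
2. For \(r=2r_0,4r_0,\dots\), until \(H_r=\{E\}\), form \(H_r\) by treating each \(r\)-component \(C\) as follows. If \(c(C)\le4\sqrt n\,r\), make \(C\) a block. Otherwise take the blocks of \(F[10\sqrt n\,r]\), where \(F\) consists of the blocks of \(H_{r/2}\) inside \(C\).
3. For each \(k\), let \(P_k\) be the first partition \(H_r\) with at most \(k\) blocks.

**Theorem 7** *Algorithm 6 can be implemented in polynomial time, and its hierarchy has min-max ratio \(48\sqrt n\) at every level.*

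**Proof.** We show by induction on \(r\) that the blocks of \(H_r\) inside an \(r\)-component \(C\) satisfy three bounds. Their number is at most \(N_C(r)\), each costs at most \(24\sqrt n\,r\), and their total cost is at most \(12r|C|\).

At scale \(r_0\), each component is one block and has cost zero by (1). At later scales, the bounds are clear when \(C\) is a block, since \(c(C)\le2r|C|\) by Lemma 1.

Otherwise Lemma 1 gives \(4\sqrt n\,r<c(C)\le2rN_C(r)\), so \(N_C(r)>2\sqrt n\). By induction, \(F\) has total cost at most \(6r|C|\). Lemma 2 then yields at most \(1+\sqrt n\le N_C(r)\) blocks. Each costs at most \(10\sqrt n\,r+2r+12\sqrt n\,r\le24\sqrt n\,r\), and their total cost is at most \((4+6+2)r|C|\). This completes the induction.

By (2), \(|H_r|\le N_E(r)\). If \(OPT_k=0\), then \(P_k=H_{r_0}\), which has cost zero. Otherwise \(OPT_k\ge2r_0\), because by (1) a set of positive cost contains a pair at positive distance. Hence \(P_k=H_r\) for some \(r<2\,OPT_k\), and the ratio follows.

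Finally, suppose that no distance lies in \((r/(2n),r]\). Then each \(r\)-component is also an \((r/2)\)-component and costs at most \(r/2\) by (1), so \(H_r=H_{r/2}\). Skipping these scales leaves \(O(n^2\log n)\) iterations, each of which takes polynomial time. ■

A known lower bound shows that Theorem 7 is nearly optimal, even if only one level is required.

**Proposition 8** *No algorithm that makes polynomially many oracle calls has min-max ratio \(o(\sqrt{n/\log n})\).*

**Proof.** Svitkina and Fleischer [10] proved this lower bound for *uniform submodular load balancing*. In that problem we are given \(k\) and a value oracle for a nonnegative monotone submodular function \(f\). We must partition the \(n\) elements into at most \(k\) sets so as to minimize the largest value of \(f\).

Put \(c(S)=f(S)\) for \(|S|\ge2\), and \(c(S)=0\) for singletons. Then \(c\) satisfies Properties 1–3, and \(c\le f\). Each value \(f(\{v\})\) is at most the load balancing optimum. An \(\alpha\)-approximate partition for \(c\) is therefore \(\alpha\)-approximate for \(f\). ■

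### 2.3 Lower bound for the hierarchical min-max problem

We now show that Theorem 5 is tight. Two levels suffice.

**Lemma 9** *Let \(k\ge2\) and \(b\ge1\) be integers, and put \(m=2k^2b\) and \(\ell=\lfloor2\log_2(ek)\rfloor+1\). For every \(n\ge m\ell\) there is a BOX instance with \(n\) elements such that \(OPT_m\le1\), \(OPT_k\le3b\), and every hierarchy satisfies*
\[
c_{\max}(P_m)\ge b\qquad\text{or}\qquad c_{\max}(P_k)\ge kb/2 .
\]

**Proof.** Take \(V=kb\ell\) *features*. We claim that there are \(m\) lists of \(\ell\) features each, such that any \(2kb\) of the lists together contain more than \(V/2\) distinct features. Choose all entries independently and uniformly. By a union bound over the choices of \(2kb\) lists and of a set of at most \(V/2\) features, the probability of failure is at most
\[
\binom{m}{2kb}\,2^{V}\,2^{-2kb\ell}\le\big((ek)^2\,2^{-\ell}\big)^{kb}<1 .
\]

Fix such lists and create one point for each entry. The points of the \(j\)-th list form the \(j\)-th *bundle*. Let \(h=\lceil\log_2m\rceil\), and label the bundles by distinct vectors \(z_1,\dots,z_m\in\{0,1\}^h\). A point of bundle \(j\) has two kinds of coordinates:

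- There is one coordinate for each feature. It equals \(1/\ell\) for the point's own feature and 0 for the others.
- There is one coordinate for each \(y\in\{0,1\}^h\). It equals \(2b\cdot2^{-h}\) if \(y\cdot z_j\) is odd and 0 otherwise.

To reach \(n\) elements, add copies of one point to its bundle.

The coordinates of the second kind contribute at most \(2b\) to the cost of any set, and they contribute 0 to a subset of a bundle. They contribute at least \(b\) to a set that meets two bundles, since two distinct labels give different parities for half of the vectors \(y\).

A bundle uses at most \(\ell\) features, so it costs at most 1. Hence \(OPT_m\le1\). Next, divide the features into \(k\) groups of size \(b\ell\), and partition the points according to the group of their feature. Each block costs at most \(b+2b\), so \(OPT_k\le3b\).

Consider a hierarchy with \(c_{\max}(P_m)<b\). No block of \(P_m\) meets two bundles. There are \(m\) bundles and at most \(m\) blocks, so \(P_m\) is the partition into bundles. Some block of \(P_k\) therefore contains at least \(m/k=2kb\) whole bundles, and it uses more than \(V/2\) features. As it uses at least two features, the coordinate of each feature that it uses takes both values 0 and \(1/\ell\) on it. Its cost exceeds \(V/(2\ell)=kb/2\). ■

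**Theorem 10** *For \(1\le K\le n\), the min-max price of hierarchy for levels \(1,\dots,K\) on \(n\) elements is \(\Theta(\min\{K,n/\log n\}^{1/3})\). In particular, the price for all levels is \(\Theta((n/\log n)^{1/3})\). Both statements remain true for the BOX special case.*

**Proof.** The upper bound is Theorem 5. For the lower bound, let \(b=\lfloor\varepsilon\min\{K,n/\log n\}^{1/3}\rfloor\), where \(\varepsilon>0\) is a small absolute constant. If \(b=0\), the trivial lower bound of 1 suffices.

Otherwise put \(k=6b\) in Lemma 9. Then \(m=72b^3\) and \(\ell=O(\log n)\), so \(m\le K\) and \(m\ell\le n\) when \(\varepsilon\) is small enough. A hierarchy with ratio \(\alpha\) at levels \(k\) and \(m\) satisfies \(\alpha\ge b\) or \(3b\alpha\ge kb/2=3b^2\). In both cases \(\alpha\ge b\). ■

The same instances determine the best order of growth of a guarantee that depends only on the level.

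**Proposition 11** *Every instance has a hierarchy with min-max ratio \(2k-1\) at level \(k\), for all \(k\). The function \(2k-1\) cannot be replaced by any positive function \(f(k)=o(k)\).*

**Proof.** For the first claim we use single linkage. Add the pairs of elements as edges in nondecreasing order of distance, and let \(P_k\) be the partition into connected components when \(k\) components first remain. Put \(r=OPT_k\). There are at most \(k\) distinct \(r\)-components, so each block of \(P_k\) lies inside an \(r\)-component \(C\). Since \(N_C(r)\le k\), Lemma 1 gives \(c(C)\le(2k-1)r\).

For the second claim, choose \(k\ge2\) with \(f(k)<k/6\), and then choose \(b\) with \(f(2k^2b)<b\). On the instance of Lemma 9, a hierarchy with guarantee \(f\) would have \(c_{\max}(P_m)<b\) and \(c_{\max}(P_k)<kb/2\), a contradiction. ■

## 3 The hierarchical min-sum problem

In this section \(OPT_k\) refers to \(c_{\rm sum}\). For partitions \(P\) and \(Q\), let \(P\vee Q\) be the finest partition that both refine. Each of its blocks is the union of a connected family of blocks of \(P\) and \(Q\), and these families are disjoint. By (1),
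\[
c_{\rm sum}(P\vee Q)\le c_{\rm sum}(P)+c_{\rm sum}(Q).\tag{7}
\]
Since \(|P\vee Q|\le|Q|\), this is a nesting property in the sense of Lin et al. [9], and their doubling scheme applies.

**Algorithm 12**

1. Choose \(r_0>0\) smaller than every positive value of \(c\). For each scale \(r\), let \(Q_r\) be a partition with the fewest blocks subject to \(c_{\rm sum}(Q_r)\le r\).
2. Put \(H_{r_0}=Q_{r_0}\), and \(H_r=H_{r/2}\vee Q_r\) for the larger scales.
3. Let \(P_k=H_r\), where \(r\) is the smallest scale with \(r\ge OPT_k\).

**Theorem 13** *Algorithm 12 returns a hierarchy with min-sum ratio 4 at every level.*

**Proof.** The partitions are nested, and \(|P_k|\le|Q_r|\le k\). By (7), \(c_{\rm sum}(H_r)\le2r\). If \(OPT_k>0\), then \(r<2\,OPT_k\) and the claim follows. If \(OPT_k=0\), then \(P_k=Q_{r_0}\), which has cost zero. ■

For the matching lower bound we use a result on *online bidding* from Chrobak et al. [5, Theorem 4(b) of the arXiv version]. For every \(\alpha<4\) there is an integer \(L\) for which no set \(D\subseteq\{1,\dots,L\}\) with \(L\in D\) satisfies
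\[
\sum_{j\in D,\ j\le T^+}j\le\alpha T\quad\text{for all }T\in\{1,\dots,L\},\qquad\text{where }T^+=\min\{j\in D:j\ge T\}.\tag{8}
\]

**Theorem 14** *The min-sum price of hierarchy is exactly 4, even for the DIAMETER special case.*

**Proof.** Fix \(\alpha<4\) and the corresponding \(L\). Let \(E\) consist of groups \(G_1,\dots,G_L\) with \(|G_j|=2^{j-1}+1\). Distinct points of \(G_j\) are at distance \(j\), and points of different groups are at distance \(4L\). For \(1\le T\le L\), put \(k_T=n-2^{T-1}\). The partition whose only non-singleton block is \(G_T\) shows that \(OPT_{k_T}\le T\).

Suppose that some hierarchy has ratio \(\alpha\) at every level. Then no block of \(P_{k_T}\) meets two groups. Let \(O_T\) be the set of indices \(j\) such that \(G_j\) contains a non-singleton block of \(P_{k_T}\). These sets increase with \(T\), and \(\sum_{j\in O_T}j\le\alpha T\). Merging inside \(G_1,\dots,G_{T-1}\) saves at most \(2^{T-1}-1\) blocks, so \(\max O_T\ge T\).

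Let \(D=\{\max O_T:1\le T\le L\}\). Then \(L\in D\) and \(T^+\le\max O_T\). Because the sets \(O_T\) increase, every member of \(D\) that is at most \(\max O_T\) belongs to \(O_T\). Thus \(D\) satisfies (8), a contradiction. Theorem 13 gives the upper bound. ■

## 4 Concluding remarks

Under Properties 1–3, the price of hierarchy is \(\Theta((n/\log n)^{1/3})\) for the min-max objective and 4 for the min-sum objective.

We leave two questions open. The first is to close the gap of \(O(\sqrt{\log n})\) between Theorem 7 and Proposition 8. The second concerns the BOX special case. The instances of Lemma 9 have dimension polynomial in \(n\), and it would be interesting to determine the price of hierarchy as a function of the dimension alone.
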